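\documentclass[10pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\epsilon}
\newcommand{\Jbar}{\overline J}

\begin{document}

\title[Limits of the chi-squared heuristic]{Conditioned Poisson distributions\\ and the limits of the chi-squared heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Poisson counts, Pearson's statistic, linear constraints, exponential moments, large deviations, radial isotropic position}

\begin{abstract}
Hartigan, Pollard and Tatikonda reduced a second moment bound for graph colorings to the boundedness of the expectation of $\exp(J|X|^2)$, where $|X|^2$ is Pearson's statistic for linearly conditioned Poisson counts. The chi-squared approximation predicts a threshold at $J=1/2$. We ask how high the true threshold can be pushed by any choice of $m$ linear constraints on $q$ counts, when $b=q/m>2$ and the means tend to infinity in fixed rational proportions. For equal means it is at most $(b-1)\log(b-1)/(b(b-2))$, with equality exactly when the constraints fix the sums over $m$ disjoint blocks of size~$b$. For arbitrary proportions we find the best threshold up to an absolute constant factor. The value $1/2$ is never attained, yet a single constraint can come arbitrarily close to it. If the means may be chosen freely within a factor $\Lambda$ of each other, the best possible shortfall has exact order $\Lambda^{-1/(3\lceil b/2\rceil-3)}$ for fixed~$b$. If $b\to\infty$ and $\Lambda=(\log b)^\gamma$, with $\gamma>0$ fixed and not an integer, the best threshold is asymptotic to $\lceil\gamma\rceil(\log b)/b$.
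\end{abstract}
\maketitle

\section{Introduction}

\citet{HPT} gave a statistical proof of the second moment estimate by which \citet{AN} located the chromatic number of a sparse random graph. They took a $k\times k$ table of independent Poisson$(n/k^2)$ counts, conditioned on its row and column sums, and showed that Pearson's statistic $|X|^2$ satisfies
\begin{equation}\label{task}
\QQ\exp(J|X|^2)=O(1)\qquad\text{for } J<\frac{\log(k-1)}{k-1},
\end{equation}
where $\QQ$ denotes conditional expectation. The parameter $J$ corresponds to a graph with $(k-1)^2Jn$ edges. As HPT (our abbreviation for that paper) observed, the $\chi^2$ approximation suggests the much larger range $J<1/2$. Their treatment of the central part of the distribution, which refines a theorem of \citet{Haberman}, applies to arbitrary linear constraints and unequal means. Their treatment of the tails is special to row sums and equal means. One might therefore hope that better constraints, or better means, would bring (\ref{task}) closer to the heuristic.

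To pose the question precisely, fix a probability vector $p=(p_1,\dots,p_q)$ with positive rational coordinates. Let $Y_1,\dots,Y_q$ be independent Poisson variables with means $\lambda_i=\nu p_i$, and put $X_i=(Y_i-\lambda_i)/\sqrt{\lambda_i}$. A \emph{system of $m$ constraints}, where $1\le m<q$, is a subspace $\cL$ of $\RR^q$ that has codimension $m$ and is spanned by integer vectors. Write $\QQ$ for expectation given $Y\in\lambda+\cL$, and let $\nu\to\infty$ through values for which $\lambda+\cL$ meets $\ZZ^q$. There is a \emph{threshold} $J_\infty\le1/2$ below which $\QQ\exp(J|X|^2)$ stays bounded and above which it grows at least exponentially fast (Lemma~\ref{threshold}). How large can $J_\infty$ be?

Put $b=q/m$, and suppose $b>2$. (For $b\le2$ the value $1/2$ is achieved with equal means, by fixing the sums over pairs and single cells.) For equal means we show that every system of $m$ constraints has
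\begin{equation}\label{main1}
J_\infty\le\kappa(b):=\frac{(b-1)\log(b-1)}{b(b-2)},
\end{equation}
with equality if and only if the constraints fix the sums over $m$ disjoint blocks of size~$b$. Block sums remain optimal when the expectation is restricted to $\{|X|\le\delta\sqrt\nu\}$, for every~$\delta$. In particular, no choice of $2k-1$ constraints on the $k\times k$ table can double the threshold given by the margins, and a threshold bounded away from zero needs on the order of $k^2$ constraints.

For unequal means the bound (\ref{main1}) fails badly. We construct examples in which one constraint, on any number of cells, brings the threshold arbitrarily close to $1/2$, and we determine how unequal the means must be for this to happen. Let $\Jbar=\Jbar(q,m,\Lambda)$ be the supremum of $J_\infty$ over all systems of $m$ constraints and all $p$ with $\max_ip_i\le\Lambda\min_ip_i$. Then
\begin{equation}\label{main2}
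\tfrac12-\Jbar\ \asymp\ \Lambda^{-1/(3\lceil b/2\rceil-3)}\qquad\text{for }\Lambda\ge1,
\end{equation}
with constants that depend only on $b$. When $b$ is large the benefit arrives in steps: for each fixed noninteger $\gamma>0$,
\begin{equation}\label{main3}
\Jbar\ \sim\ \lceil\gamma\rceil\,\frac{\log b}{b}\qquad\text{if $\Lambda=(\log b)^\gamma$ and $b\to\infty$.}
\end{equation}
We also find, for each given $p$ and $m$, the best threshold to within an absolute constant factor. All these results concern the exponential moment in (\ref{task}). We claim no new bound for chromatic numbers.

That the large deviations of Pearson's statistic differ from those of a $\chi^2$ variable goes back at least to \citet{H65}. The value of the threshold for block sums is also known in other language. The constant $\kappa(k)$ appears, up to normalization, in \citet[Section~5]{AN} and as the critical point of the mean field Potts model \citep{EW}. What is new in (\ref{main1}) is the comparison with all other constraints. The closest result of that kind known to us is due to \citet[Theorem~28]{Rauh}. He showed that the largest information divergence from an exponential family of dimension $m-1$ on $q$ points is at least $\log(q/m)$, with equality only for a partition into equal blocks. His bound is a maximum over all fitted means, and involves no comparison with Pearson's statistic. We know of no earlier counterpart to (\ref{main2}) or~(\ref{main3}).

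Section~\ref{facts} identifies the threshold and collects facts about the Poisson rate function. Section~\ref{equal} explains why (\ref{main1}) should hold, and deduces it from a geometric statement (Lemma~\ref{spike}) about vectors with one dominant coordinate. Section~\ref{unequal} contains the examples with unequal means and the bounds that match them. The geometric lemma, on which the bounds for arbitrary constraints rest, is proved in Section~\ref{geometry}.

\section{Facts about the Poisson rate function}\label{facts}

We identify sets with their indicator functions and write $|\cdot|$ for Euclidean length. For $x\ge-1$ define
$$
h(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-w}{1+wx}\,dw .
$$
The ratio $h(x)/x^2$ is decreasing. It equals $1$ at $x=-1$, equals $1/2$ at $x=0$, and tends to zero as $x\to\infty$.

A point $y$ of $\lambda+\cL$ can be written as $y_i=\lambda_i(1+u_i)$, with $u$ in the subspace $\cU=\{u:(p_iu_i)_{i\le q}\in\cL\}$, which also has codimension $m$. Put
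$$
H(u)=\sum\nolimits_ip_ih(u_i)\qquad\text{and}\qquad\|u\|^2=\sum\nolimits_ip_iu_i^2,
$$
so that $|X|^2=\nu\|u\|^2$ when $Y=y$. For $0<\delta\le\infty$ define
\begin{equation}\label{Jdef}
J_\delta=\inf\bigl\{H(u)/\|u\|^2:\ u\in\cU,\ \min\nolimits_iu_i\ge-1,\ 0<\|u\|\le\delta\bigr\}.
\end{equation}
Letting $u$ tend to zero shows that $J_\delta\le1/2$. The ratio in (\ref{Jdef}) is unchanged if all the $p_i$ are multiplied by the same constant, and extra constraints cannot decrease $J_\delta$. The first lemma is a routine application of Laplace's method.

\begin{lemma}\label{threshold}
The expectation $\QQ\exp(J|X|^2)\{|X|\le\delta\sqrt\nu\}$ stays bounded if $J<J_\delta$. If $J>J_\delta$ it eventually exceeds $e^{c\nu}$, for some $c>0$.
\end{lemma}

\begin{proof}
For a vector $y$ of nonnegative integers,
$$
\PP\{Y=y\}=e^{-\nu H(u)}\prod\nolimits_i y_i^{y_i}e^{-y_i}/y_i!\,.
$$
The product never exceeds $1$. By Stirling's formula it has exact order $\nu^{-q/2}$, uniformly for $u$ in a compact subset of $(-1,\infty)^q$.

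The integer points of $\lambda+\cL$ form a translate of a fixed lattice of rank $s=q-m$. On the order of $\nu^{s/2}$ of them lie within distance $\sqrt\nu$ of $\lambda$, where $\nu H(u)$ is bounded. Thus $\PP\{Y\in\lambda+\cL\}$ is at least a constant times $\nu^{(s-q)/2}$. Also, for fixed $\eta>0$, the sum of $\exp(-\eta\nu\|u\|^2)$ over all these integer points is $O(\nu^{s/2})$, because $\nu\|u\|^2\ge|y-\lambda|^2/\nu$.

Suppose $\eta=J_\delta-J>0$. Then $H(u)-J\|u\|^2\ge\eta\|u\|^2$ for each $u$ that contributes to the expectation. Before we divide by the probability of the conditioning event, the points with $\max_i|u_i|\le1/2$ contribute $O(\nu^{(s-q)/2})$. The other points have $\|u\|^2\ge\min_ip_i/4$, so their contribution is exponentially small.

Suppose $J>J_\delta$. Choose $u$ as in (\ref{Jdef}) with $H(u)<J\|u\|^2$. After shrinking it slightly we may assume that $\min_iu_i>-1$ and $\|u\|<\delta$. Some integer point of $\lambda+\cL$ lies within a bounded distance of $(\lambda_i(1+u_i))_{i\le q}$. It alone contributes at least $\exp(\nu(J\|u\|^2-H(u))-O(\log\nu))$.
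\end{proof}

For real $b\ge2$ and $0<t\le1$ define
$$
f_b(t)=\frac{h((b-1)t)+(b-1)h(-t)}{b(b-1)t^2}.
$$
When $b$ is an integer, this is the ratio in (\ref{Jdef}) for $b$ equal means and $u=t(b-1,-1,\dots,-1)$. Put $t_b=(b-2)/(b-1)$ and $\kappa(2)=1/2$.

Both parts of the next lemma are known. The first is equivalent to an inequality in \citet[Theorem~1]{H63}, and the second is a case of \citet[Proposition~10]{AN}. We include short proofs, using for the second the quadratic comparison familiar from \citet{Bennett}.

\begin{lemma}\label{block}
\leavevmode
\begin{enumerate}
\item[(i)] For $b\ge2$ the infimum of $f_b$ equals $\kappa(b)$. For $b>2$ it is achieved at $t_b$.
\item[(ii)] Let $N\ge2$, and let $v\in[-1,\infty)^N$ have $\sum_iv_i=0$ and $|v|^2=N(N-1)t^2$ with $t>0$. Then $t\le1$ and
$\sum_ih(v_i)\ge f_N(t)|v|^2\ge\kappa(N)|v|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b=2$, assertion (i) follows from the expansion
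\begin{equation}\label{series}
h(t)+h(-t)=\sum\nolimits_{j\ge1}\frac{t^{2j}}{j(2j-1)}\ge t^2+t^4/6 .
\end{equation}
For $b>2$ put $M(t)=b(b-1)t^2(f_b(t)-\kappa(b))$, with $M(0)=0$. Then
$$
\frac{M'(t)}{b-1}=\log\frac{1+(b-1)t}{1-t}-2b\kappa(b)t,\qquad
\frac{M''(t)}{b(b-1)}=\frac1{1+(b-1)t(t_b-t)}-2\kappa(b).
$$
Thus $M'(0)=M'(t_b)=0$, and $M''$ is symmetric about $t_b/2$, strictly decreasing to the left of that point and strictly increasing to the right. It follows that $M'(t_b/2)=0$, that $M''(0)=M''(t_b)>0$, and that $M(t)=M(t_b-t)$ on $[0,t_b]$. On $[0,t_b/2]$ the function $M'$ is concave and vanishes at both ends, so it is nonnegative. Hence $M\ge0$ on $[0,t_b]$, with $M(t_b)=0$. Convexity gives $M\ge0$ on $[t_b,1]$.

For (ii), the inequality $\sum_i(1+v_i)^2\le N^2$ shows that $t\le1$, with equality only when $v$ is a permutation of $(N-1,-1,\dots,-1)$. We may therefore assume $t<1$. By Cauchy--Schwarz, $v_i^2\le(N-1)(|v|^2-v_i^2)$, so that $v_i\le(N-1)t$ for all $i$. Let $\omega$ be the quadratic that agrees with $h$ at $(N-1)t$ and is tangent to $h$ at $-t$. For $-1<x\le(N-1)t$ there is a $\xi>-1$ with
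$$
h(x)-\omega(x)=\tfrac16h'''(\xi)(x+t)^2(x-(N-1)t)\ge0,
$$
because $h'''<0$. By continuity $h(-1)\ge\omega(-1)$. Finally, $\sum_i\omega(v_i)$ depends only on $\sum_iv_i$ and $|v|^2$. It therefore equals its value at $t(N-1,-1,\dots,-1)$, which is $f_N(t)|v|^2$.
\end{proof}

The Lemma says that $\kappa(N)$ is the threshold for $N$ equal means with a fixed total. Appending a zero coordinate to $v$ shows that $\kappa(N+1)\le\kappa(N)$. On the other hand $b\kappa(b)$ increases with $b$, being the slope of the chord of $x\log x$ between $1$ and $b-1$.

\section{Heuristics and the proof of~(\ref{main1})}\label{equal}

Throughout this section $p_i=1/q$ for all $i$, so that $\cU=\cL$.

The $\chi^2$ heuristic fails because a cell with $u_i=a$, for large $a$, adds only about $a\log a$ to $\sum_ih(u_i)$ while adding $a^2$ to $|u|^2$. Constraints oppose such a spike by making other cells move with it. A block sum does so efficiently: by the time the spike reaches height $b-1$, the other $b-1$ cells of its block have been emptied.

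For general constraints let $\Pi$ be the orthogonal projection onto $\cU^\perp$. A natural spike at cell $i$ is $b(e_i-\Pi e_i)$, where $e_i$ is the $i$th unit vector. The diagonal entries of $\Pi$ average to $1/b$. If they were all equal to $1/b$, this vector would have height $b-1$, and its other coordinates would be no larger, in maximum or in sum of squares, than those for a block sum. In general the diagonal is far from constant, but a vector with the same properties still exists.

\begin{lemma}\label{spike}
Suppose $m\ge1$ and $1<\beta\le n/m$. Every subspace of $\RR^n$ with codimension at most $m$ contains a vector $z$ such that, for some $i$,
\begin{equation}\label{spike.eq}
z_i=\beta-1,\qquad\max\nolimits_{l\ne i}|z_l|\le1,\qquad\sum\nolimits_{l\ne i}z_l^2\le\beta-1 .
\end{equation}
\end{lemma}

We defer the proof to Section~\ref{geometry}. Call $\cL$ a \emph{block system} if $b$ is an integer and $\cL$ consists of the vectors that sum to zero over each of $m$ disjoint blocks of $b$ cells.

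\begin{theorem}\label{equal.thm}
Suppose the means are equal and $b=q/m>2$. For every system of $m$ constraints and every $0<\delta\le\infty$,
\begin{equation}\label{trunc}
J_\delta\le\inf\{f_b(t):\ 0<t\le1,\ (b-1)t^2\le m\delta^2\}.
\end{equation}
Block systems give equality for every $\delta$. For $\delta=\infty$ the bound equals $\kappa(b)$, and only block systems achieve it.
\end{theorem}

\begin{proof}
Take $z\in\cU$ from Lemma~\ref{spike} with $\beta=b$, and write $\rho=\sum_{l\ne i}z_l^2$. For $0<t\le1$ the vector $u=tz$ has coordinates at least $-t$, and $\|u\|^2\le b(b-1)t^2/q=(b-1)t^2/m$. Because $h(x)/x^2$ decreases,
$$
\frac{H(u)}{\|u\|^2}\le\frac{h((b-1)t)+\rho\, h(-t)}{t^2((b-1)^2+\rho)}.
$$
For the same reason the right-hand side increases with $\rho$. At $\rho=b-1$ it equals $f_b(t)$, which proves (\ref{trunc}).

For a block system, let $v$ be a nonzero block of a vector $u$ allowed in (\ref{Jdef}). If $|v|^2=b(b-1)t^2$ then $(b-1)t^2\le m\delta^2$. Apply Lemma~\ref{block}(ii) to each such block and add, to get equality in (\ref{trunc}).

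It remains to prove uniqueness. We examine the vertices of the set of possible tables, as is usual when maximizing divergence from an exponential family \citep{Ay,Rauh}. Suppose $J_\infty=\kappa(b)$. The polyhedron $K=\{u\in\cU:\min_iu_i\ge-1\}$ is bounded, for otherwise it would contain a ray from the origin, along which $H(u)/\|u\|^2\to0$.

Put $t=t_b$ and $g(x)=h(x)-\kappa(b)x^2$. The equalities $M(t)=M'(t)=0$ from the proof of Lemma~\ref{block} say that
$$
g((b-1)t)+(b-1)g(-t)=0\qquad\text{and}\qquad g'(-t)=g'((b-1)t)=:-\theta .
$$
The derivative $g'$ is strictly concave and $g'(0)=0$. Hence $\theta>0$, and $\tilde g(x)=g(x)+\theta x$ has a unique maximum over $[-t,\infty)$ at $x=(b-1)t$.

Each vertex $z$ of $K$ has at least $q-m$ coordinates equal to $-1$. If $\sum_iz_i\ge0$ then
$$
0\le\sum\nolimits_ig(tz_i)\le\sum\nolimits_i\tilde g(tz_i)\le(q-m)\tilde g(-t)+m\tilde g((b-1)t)=0 .
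$$
Equality must hold throughout, so $\sum_iz_i=0$ and the remaining $m$ coordinates of $z$ equal $b-1$. In particular $\sum_iu_i\le0$ on $K$. As $K$ contains a neighborhood of the origin in $\cU$, the sum vanishes on $\cU$. The argument therefore applies to every vertex: each has the form $b\mathbf 1_S-\mathbf 1$ for a set $S$ of $m$ cells.

Fix one such vertex. Exactly $q-m=\dim\cU$ inequalities are active there, so the coordinates outside $S$ parametrize $\cU$. For $l\notin S$, increase $u_l$ while holding the other coordinates outside $S$ at $-1$. This traces an edge of $K$, ending at a vertex $b\mathbf 1_{S'}-\mathbf 1$ with $l\in S'\subset S\cup\{l\}$. Thus $e_l-e_{i(l)}\in\cU$ for some $i(l)\in S$. These $q-m$ vectors are linearly independent, so they span $\cU$. That is, $\cU$ consists of the vectors that sum to zero over each block $\{i\}\cup\{l:i(l)=i\}$, for $i\in S$. Each block has $b$ cells, because $b\mathbf 1_S-\mathbf 1$ belongs to $\cU$.
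\end{proof}

Now return to the $k\times k$ table in (\ref{task}), with $k\ge3$. The row sums alone have threshold $\kappa(k)$. The column sums add nothing, because the minimizing table $u_{ij}=t_k(k\{i=j\}-1)$, an example already used by \citet{AN}, satisfies them. If the margins are replaced by, or extended to, an arbitrary system of $m\ge k$ constraints then
$$
J_\infty\le(m/k)\,\kappa(k).
$$
For $m<k^2/2$ this follows from the Theorem and the monotonicity of $b\kappa(b)$, and for larger $m$ the right-hand side is at least $1/2$. Taking $m=2k-1$ gives less than $2\kappa(k)$. Moreover $\kappa(b)\to0$ as $b\to\infty$, so that $J_\infty\to0$ whenever $m=o(k^2)$.

\section{Thresholds for unequal means}\label{unequal}

With unequal means, what matters is the number of cells whose means are comparable. Write $W(R)$ for the largest number of cells whose $p_i$ lie in one interval of the form $[a,Ra]$.

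\begin{theorem}\label{every.p}
Given $p$ and $1\le m<q$, let $N$ be the smallest integer, not less than $3$, for which $W(16\log N)\le mN$. Every system of $m$ constraints has $J_\infty\le34(\log N)/N$, and some system has $J_\infty\ge(\log N)/(64N)$.
\end{theorem}

The second theorem, in which the means are also optimized, contains (\ref{main2}) and (\ref{main3}).

\begin{theorem}\label{spread}
Suppose $b=q/m>2$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(i)] With $T=\lceil b/2\rceil-1$,
$$
0<\frac{(b/T-2)^2}{864}\,\Lambda^{-1/(3T)}\ \le\ \frac12-\Jbar(q,m,\Lambda)\ \le\ 11\,\Lambda^{-1/(3T)} .
$$
\item[(ii)] Let $q$, $m$ and $\Lambda$ vary so that $B:=b/(1+\log\Lambda)\to\infty$. If $\gamma:=\log\Lambda/\log\log B$ either tends to infinity or stays bounded away from the positive integers, then
$$
\Jbar(q,m,\Lambda)\sim(1+\lfloor\gamma\rfloor)\,\frac{\log B}{b}.
$$
\end{enumerate}
\end{theorem}

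Both proofs appear after four lemmas. The first lemma shows that a large group of comparable means defeats any constraints.

\begin{lemma}\label{window}
Suppose $W(R)\ge m\beta$ with $\beta>2$. Then for every system of $m$ constraints,
\begin{enumerate}
\item[(i)] $J_\infty\le(R+\log\beta)/(\beta-1)$;
\item[(ii)] $J_\infty\le\frac12-\frac1{864}(\beta-2)^2R^{-1/3}$, provided $\beta\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale $p$ so that $1\le p_l\le R$ on a set $S$ of at least $m\beta$ cells. The vectors of $\cU$ that vanish outside $S$ form a subspace $\cU_S$ of $\RR^S$ with codimension at most $m$.

For (i) take $z\in\cU_S$ as in (\ref{spike.eq}). Use $h(x)\le x^2$ and $h(\beta-1)\le(\beta-1)\log\beta$ to get
$$
H(z)\le p_i(\beta-1)\log\beta+Rp_i(\beta-1),
$$
then divide by $\|z\|^2\ge p_i(\beta-1)^2$.

For (ii) apply Lemma~\ref{spike} instead to the subspace $\{(p_l^{1/3}u_l)_{l\in S}:u\in\cU_S\}$. The resulting vector has $\max_l|z_l|\le3$ and
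$$
\sum\nolimits_lz_l^3\ge(\beta-1)^3-(\beta-1)=(\beta-2)\beta(\beta-1)\ge(\beta-2)|z|^2 .
$$
Put $u_l=tp_l^{-1/3}z_l$ with $t=(\beta-2)/72$. Then $u\in\cU_S$ and $|u_l|\le1/2$. On that range Taylor's theorem gives $h(x)\le\frac12x^2-\frac16x^3+\frac23x^4$, whence
\begin{align*}
\tfrac12\|u\|^2-H(u)&\ge\tfrac16t^3\sum\nolimits_lz_l^3-\tfrac23t^4\sum\nolimits_lp_l^{-1/3}z_l^4\\
&\ge t^2|z|^2\left(\tfrac16(\beta-2)t-6t^2\right)=t^2|z|^2(\beta-2)^2/864 .
\end{align*}
Divide by $\|u\|^2=t^2\sum_lp_l^{1/3}z_l^2\le R^{1/3}t^2|z|^2$.
\end{proof}

Next come the examples. We arrange the cells in levels, with means of order $R^j$ at level~$j$, and impose the single constraint
\begin{equation}\label{cascade}
\sum\nolimits_jr^j\sum\nolimits_{i\in\text{level }j}u_i=0 .
\end{equation}
The idea is to make (\ref{cascade}) imitate a separate block sum at each level. An excess at level $j$ cannot draw much from the lower levels, whose coefficients are small and whose coordinates are bounded below by $-1$. It can draw on the higher levels, but their large means make that expensive. The following inequality measures the expense.

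\begin{lemma}\label{geometric}
Let $(x_j)$ and $(y_j)$ be nonnegative sequences, indexed by $\ZZ$, with finitely many nonzero terms. Suppose $r>0$, $R\ge4r^2$ and $x_j\le2\sum_{d\ge d_0}r^dy_{j+d}$ for all $j$. Then
$$
\sum\nolimits_jR^jx_j^2\le16(r^2/R)^{d_0}\sum\nolimits_jR^jy_j^2 .
$$
\end{lemma}

\begin{proof}
With $a=r/\sqrt R\le1/2$ we have $R^{j/2}x_j\le2\sum_{d\ge d_0}a^dR^{(j+d)/2}y_{j+d}$. Apply the triangle inequality in $\ell^2(\ZZ)$ and the bound $\sum_{d\ge d_0}a^d\le2a^{d_0}$.
\end{proof}

The first version of the example lets the means vary within a level, at the cost of a constant factor.

\begin{lemma}\label{rough}
Let $N\ge3$ and $R=16\log N$. Define level $j$ as $\{i:R^j\le p_i<R^{j+1}\}$, and suppose that no level has more than $N$ cells. If $\min_iu_i\ge-1$ and (\ref{cascade}) holds with $r=2$, then $H(u)\ge J\|u\|^2$ for $J=(\log N)/(64N)$.
\end{lemma}

\begin{proof}
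Write $P_j$ and $Q_j$ for the sums of the positive parts $u_i^+$ and the negative parts $u_i^-$ over level $j$. A cell with $u_i\le0$ has $h(u_i)-Ju_i^2\ge u_i^2/4$. A cell with $0<u_i\le8N$ has
$$
\frac{h(u_i)}{u_i^2}\ge\frac{h(8N)}{(8N)^2}\ge\frac{\log(8N)-1}{8N}\ge J .
$$
The remaining cells occur only in levels with $P_j>8N$. With $x_j=P_j\{P_j>8N\}$, Cauchy--Schwarz therefore gives
$$
H(u)-J\|u\|^2\ge\frac1{4N}\sum\nolimits_jR^jQ_j^2-JR\sum\nolimits_jR^jx_j^2 .
$$
By (\ref{cascade}) and the bound $Q_l\le N$,
$$
P_j\le\sum\nolimits_l2^{l-j}Q_l\le4N+\sum\nolimits_{d\ge2}2^dQ_{j+d}.
$$
Thus $x_j\le2\sum_{d\ge2}2^dQ_{j+d}$. Lemma~\ref{geometric} bounds the subtracted term by $(256J/R)\sum_jR^jQ_j^2$, and $256J/R=1/(4N)$.
\end{proof}

In the second version the means are constant within a level, and the imitation of block sums is almost perfect. The cube in the condition on $R$ matches the cube root in Lemma~\ref{window}(ii).

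\begin{lemma}\label{fine}
Let $N\ge2$, $r\ge3$ and $R\ge432r^3\log N$. Suppose that, for $j=1,\dots,T$, level $j$ consists of $N$ cells with $p_i$ proportional to $R^j$. If $\min_iu_i\ge-1$ and (\ref{cascade}) holds, then
$$
H(u)\ge\frac{r-1}{r+1}\,\kappa(N)\,\|u\|^2 .
$$
\end{lemma}

\begin{proof}
Put $\eps=2/(r-1)\le1$. The asserted constant is $J=\kappa(N)/(1+\eps)$. Write $\alpha=\frac12-J$.

Consider first a single level. Let $\sigma$ be the average of the $u_i$, and $G$ the average of $h(u_i)-Ju_i^2$, over its $N$ cells. We claim that
\begin{equation}\label{one.level}
G\ge\alpha(\sigma^-)^2-\frac{54\alpha\log N}{\eps}\,\sigma^2\{\sigma>\eps\}.
\end{equation}
Write $1+u_i=(1+\sigma)(1+v_i)$, taking $v=0$ if $\sigma=-1$. Then $v_i\ge-1$ and $\sum_iv_i=0$, and
$$
\sum\nolimits_ih(u_i)=Nh(\sigma)+(1+\sigma)\sum\nolimits_ih(v_i),\qquad
\sum\nolimits_iu_i^2=N\sigma^2+(1+\sigma)^2|v|^2 .
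$$
By Lemma~\ref{block}, the difference $\Delta=\sum_ih(v_i)-\kappa(N)|v|^2$ is nonnegative. In terms of $\Delta$,
$$
G=h(\sigma)-J\sigma^2+\frac{1+\sigma}N\left(\Delta+J(\eps-\sigma)|v|^2\right).
$$
If $\sigma\le\eps$ then $G\ge h(\sigma)-J\sigma^2$. This is at least $\alpha\sigma^2$ for $\sigma\le0$, and it is nonnegative for $0\le\sigma\le\eps$ because there $h(\sigma)\ge\sigma^2/(2+2\eps)$.

If $\sigma>\eps$ and $N\ge3$, use $|v|^2\le N(N-1)$ and $\eps(1+\sigma)(\sigma-\eps)\le(\sigma+\eps)(\sigma-\eps)\le\sigma^2$ to get
$$
G\ge-JN\sigma^2/\eps\ge-2(\log N)\sigma^2/\eps .
$$
This implies (\ref{one.level}), because $\alpha\ge\frac12-\kappa(3)=\frac12-\frac23\log2>\frac1{27}$.

If $\sigma>\eps$ and $N=2$ we have only $\alpha\ge\eps/4$, and must keep the term $\Delta$. Here $v=(x,-x)$ with $|x|\le1$, and $\Delta\ge x^4/6$ by (\ref{series}). The quantity $\sigma x^2-x^4/6$ is at most $3\sigma^2/2$, and also at most $\sigma$. Hence
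$$
G\ge-\tfrac12\sigma^2-\tfrac12(1+\sigma)(\sigma x^2-x^4/6)\ge-\tfrac12\sigma^2-\tfrac12\left(\tfrac32\sigma^2+\sigma^2\right)=-\tfrac74\sigma^2,
$$
which again implies (\ref{one.level}).

Now attach subscripts to indicate the level, with $\sigma_j=0$ for $j\notin\{1,\dots,T\}$. As $\sigma_l\ge-1$ for all $l$, the constraint gives
$$
\sigma_j\le\sum\nolimits_{d\ge1}r^{-d}+\sum\nolimits_{d\ge1}r^d\sigma_{j+d}^-=\frac\eps2+\sum\nolimits_{d\ge1}r^d\sigma_{j+d}^- .
$$
Lemma~\ref{geometric} therefore applies with $x_j=\sigma_j\{\sigma_j>\eps\}$, $y_j=\sigma_j^-$ and $d_0=1$. Together with (\ref{one.level}) and the bound $54/\eps\le27r$, it yields
$$
\sum\nolimits_jR^jG_j\ge\alpha\left(1-\frac{432r^3\log N}R\right)\sum\nolimits_jR^j(\sigma_j^-)^2\ge0 .
$$
The left-hand side is a positive multiple of $H(u)-J\|u\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{every.p}]
The upper bound is trivial if $N=3$. Otherwise $\beta=N-1$ satisfies $W(16\log\beta)>m\beta$, and Lemma~\ref{window}(i) gives $J_\infty\le17(\log N)/(N-2)\le34(\log N)/N$.

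For the lower bound, define levels as in Lemma~\ref{rough}. Each has at most $mN$ cells, so the cells can be divided into $m$ classes with at most $N$ cells from any level in any class. Impose (\ref{cascade}) with $r=2$ on each class, and add the inequalities given by the Lemma. The constraints have rational coefficients. If some classes are empty, make up the number $m$ with arbitrary further constraints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spread}]
We use two facts, valid for each positive integer $T$. First, if $\max_ip_i\le\Lambda\min_ip_i$ then $T$ intervals of the form $[a,\Lambda^{1/T}a]$ cover all the $p_i$, so that
\begin{equation}\label{pigeon}
W(\Lambda^{1/T})\ge mb/T .
\end{equation}
Second, for integers $N$, $r$ and $R$ as in Lemma~\ref{fine},
\begin{equation}\label{copies}
\Jbar\ge\frac{r-1}{r+1}\,\kappa(N)\qquad\text{if $NT\ge b$ and $R^{T-1}\le\Lambda$.}
\end{equation}
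To see this, take $m$ copies of the example in that Lemma and discard $mNT-q$ cells. The inequality persists, because discarding a cell amounts to setting its $u_i$ to zero. Renormalize $p$, and add constraints if fewer than $m$ remain.

For (i), note that $T=\lceil b/2\rceil-1$ satisfies $2<b/T\le4$. The lower bound on $\frac12-\Jbar$ follows from (\ref{pigeon}) and Lemma~\ref{window}(ii). For the upper bound put $x=\Lambda^{1/(3T)}$. There is nothing to prove if $x<21$. Otherwise take $N=2$, $r=\lfloor x/7\rfloor$ and $R=(7r)^3$, which is allowed because $343>432\log2$. As $R^T\le\Lambda$ and $2(T+1)\ge b$, inequality (\ref{copies}) with $T+1$ levels gives $\frac12-\Jbar\le1/(r+1)\le7/x$.

For (ii) fix $0<\eta<1/2$ and define
$$
T_+=1+\lfloor\gamma/(1-\eta)\rfloor\qquad\text{and}\qquad T_-=1+\lfloor\gamma/(1+\eta)\rfloor .
$$
Both lie between $\max(1,\gamma/2)$ and $1+2\gamma$. As $b=B(1+\gamma\log\log B)$, both ratios $b/T_\pm$ eventually lie between $B$ and $B(1+2\log\log B)$. They therefore tend to infinity, with logarithms asymptotic to $\log B$.

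We have $\Lambda^{1/T_+}\le(\log B)^{1-\eta}$. By (\ref{pigeon}) and Lemma~\ref{window}(i) with $\beta=b/T_+$,
$$
\Jbar\le(1+o(1))\,T_+(\log B)/b .
$$
In the other direction take $N=\lceil b/T_-\rceil$, $R=\lfloor(\log B)^{1+\eta}\rfloor$ and $r=\lfloor(\log B)^{\eta/4}\rfloor$. These eventually satisfy the conditions of Lemma~\ref{fine}, and $R^{T_--1}\le(\log B)^\gamma=\Lambda$. Since $r\to\infty$ and $\kappa(N)\sim(\log N)/N$, inequality (\ref{copies}) gives
$$
\Jbar\ge(1-o(1))\,T_-(\log B)/b .
$$
Finally, $T_\pm/(1+\lfloor\gamma\rfloor)=1+O(\eta+1/\gamma)$. If $\gamma\to\infty$ the ratio is $1+O(\eta)+o(1)$. If $\gamma$ stays at distance at least $c$ from the positive integers, where $0<c<1$, the ratio equals $1$ when $\gamma<c/(2\eta)$ and is $1+O(\eta/c)$ otherwise. In either case, let $\eta$ tend to zero.
\end{proof}

The constraints in these examples need not fix the total count. Imposing that constraint as well cannot lower the threshold, so the examples carry over to multinomial sampling.

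\section{Proof of Lemma~\ref{spike}}\label{geometry}

The plan is to rescale the coordinates so that the projection considered in Section~\ref{equal} has constant diagonal. Such a rescaling is the radial isotropic position of \citet{Barthe} and \citet{Forster}, and we repeat the standard variational argument for its existence. We then place the spike at the coordinate with the largest scale factor, so that undoing the rescaling can only shrink the other coordinates relative to it.

It suffices to treat $\beta=n/m$. Indeed, if $z$ satisfies (\ref{spike.eq}) and $1<\beta'<\beta$, then $z(\beta'-1)/(\beta-1)$ satisfies (\ref{spike.eq}) with $\beta'$ in place of $\beta$.

Write the subspace as the kernel of an $m\times n$ matrix $A$. The vectors that satisfy (\ref{spike.eq}) for some $i$ form a compact set, so the matrices that annihilate one of them form a closed set. We may therefore assume that $\det A_S\ne0$ for every set $S$ of $m$ columns, since such matrices are dense.

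For $w\in\RR^n$ let $D$ be the diagonal matrix with entries $D_l=e^{w_l/2}$. By the Cauchy--Binet formula,
$$
\Psi(w):=\log\det(AD^2A^\top)=\log\sum\nolimits_{|S|=m}(\det A_S)^2\exp\Bigl(\sum\nolimits_{l\in S}w_l\Bigr).
$$
Restrict $w$ to the hyperplane $\sum_lw_l=0$. As $m<n$, the sum of the $m$ largest coordinates of a nonzero $w$ is strictly positive. By compactness and homogeneity it is at least a constant times $|w|$. Thus $\Psi(w)\to\infty$ as $|w|\to\infty$, and $\Psi$ achieves a minimum on the hyperplane. At the minimum all its partial derivatives are equal.

Differentiation of the determinant gives $\partial\Psi/\partial w_l=\Pi_{ll}$, where
$$
\Pi=DA^\top(AD^2A^\top)^{-1}AD
$$
is an orthogonal projection of rank $m$. Its trace equals $m$, so at the minimum $\Pi_{ll}=1/\beta$ for every $l$. Because $\Pi$ is positive semidefinite and $\Pi^2=\Pi$, for each $i$ we have
$$
\max\nolimits_l|\Pi_{li}|\le\frac1\beta\qquad\text{and}\qquad\sum\nolimits_{l\ne i}\Pi_{li}^2=\Pi_{ii}-\Pi_{ii}^2=\frac{\beta-1}{\beta^2}.
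$$

Choose $i$ to maximize $D_i$, and define
$$
z=(\beta/D_i)\,D(e_i-\Pi e_i).
$$
Then $Az=0$, because $AD\Pi=AD$. The $i$th coordinate of $z$ equals $\beta-1$. For $l\ne i$ we have $|z_l|=\beta(D_l/D_i)|\Pi_{li}|\le\beta|\Pi_{li}|$, which gives the two inequalities in (\ref{spike.eq}).\qed

\end{document}
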